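# HOW MUCH MEMORY EXPLAINS AWAY A STRUCTURE OF INTERACTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$ be a stationary multivariate Markov chain of order $M$ on a finite alphabet $A$, with positive transition probabilities. Its structure of interaction assigns to each past the groups of coordinates that move independently, and is estimated from the strings of length $M+1$. We ask from which order on the law of these strings is shared, exactly, by positive chains with every possible structure of interaction. In the worst case this order is exactly $|A|^M+M-1$. When the transition probabilities lie in $[\alpha,\beta]$, both endpoints being attainable, the worst case is $M\ln\alpha/\ln\beta+O(\ln M)$. Below either threshold, some laws force a past at which all the coordinates interact. For one fixed chain analysed with growing $M$, the order is at most $M$ plus a constant. Finally, the infimum of the entropy rate lost in removing all interaction is the average Wyner common information of the transition laws.

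*2020 Mathematics Subject Classification.* 62M05; 60J10; 94A17.

*Key words and phrases.* Multivariate Markov chains; Structure of interaction; Partition Markov models; De Bruijn graphs; Common information.

## 1. Introduction

The coordinates of a multivariate process may be independent after some pasts and dependent after others. Fernández, García, González-López and Lanfredi Viola [5] describe this by the *structure of interaction* of a partition Markov model (see also [6]), and estimate it with the Bayesian Information Criterion. Their consistency results take the order $M$ as given, while in their application $M$ is set by the sample size. If the true memory is longer, an interaction seen at order $M$ may be only the trace of a common cause in the omitted past. In this paper we ask how much longer the memory must be for that explanation to be always available.

To exclude sampling effects, we suppose that the law of $M+1$ consecutive symbols is known exactly and is positive. We show that from the order $|A|^M+M-1$ on, this law is compatible with every assignment of independent groups to pasts. At any smaller order it can still prove that some past ties all the coordinates together. For transition probabilities in $[\alpha,\beta]$, with attainable endpoints, the corresponding worst-case threshold is linear in $M$, with slope $\ln\alpha/\ln\beta$. For a fixed positive chain, a bounded number of additional steps is enough, however large $M$ is. We also determine how random a chain without interaction can be while reproducing the law.

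The closest earlier results come from two lines of work. In [3], [7] and [13] it is shown that a stationary law of finite strings extends to a mixture of periodic sequences. Such a mixture has no interaction, because it is deterministic, and it is in general not ergodic. We use this decomposition for the upper bound of Theorem 3.5. Our extensions, however, are positive and have prescribed structures, and we determine the order they need. In repeated games, players who randomize independently can appear correlated to an opponent with less memory or poorer observations, see [2], [8] and [12]. Those papers concern long-run payoffs, whereas we require exact equality of laws. Two further ideas are borrowed. Common information is due to Wyner [15] (see [10] for several variables). The local lemma was used to produce sequences without repeated strings in [4]; here we need a version in which the counts of shorter strings are prescribed exactly.

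Section 2 defines imitations of a chain and two associated thresholds. Section 3 contains the main theorems. Section 4 draws the consequences for the estimator of [5], and Section 5 discusses the scope of the results. The combinatorial result behind the linear threshold is proved in the Appendix.

## 2. Preliminaries

Let $B$ be a finite set containing $0$ and $1$, let $k\ge2$, $A=B^k$ and $q=|A|$. We write $\mathbf 0=(0,\dots,0)$, $\mathbf 1=(1,\dots,1)$ and $x_i^j=x_i\dots x_j$. All processes are stationary. A chain of order $m$ is also regarded as a chain of any larger order. It is *positive* if all its transition probabilities are positive.

For a law $p$ on $A$, let $\mathcal D(p)$ be the finest partition of $\{1,\dots,k\}$ whose blocks are mutually independent under $p$. We say that $p$ has *full interaction* if $\mathcal D(p)$ has one block. The laws without full interaction form a closed set, and $\operatorname{dist}(p)$ denotes the total variation distance from $p$ to that set.

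The *structure of interaction* of a chain of order $m$ with transition laws $Q(\cdot|u)$ is the map $u\mapsto\mathcal D(Q(\cdot|u))$. This is Definition 2.2 of [5], written string by string. The map is constant on each part of the partition $\mathcal L$, which groups the strings with equal transition laws. A chain has *no interaction* if $Q(\cdot|u)$ is a product law for every $u$ of positive probability.

Throughout, $X$ is a positive chain of order $M\ge1$ with transition laws $P(\cdot|s)$, and $\mu(w)$ is the probability of the string $w$ under $X$.

**Definition 2.1.** An *imitation* of $(X,M)$ is a Markov chain $Y$ of finite order such that $Y_1^{M+1}$ and $X_1^{M+1}$ have the same law.

**Definition 2.2.**

i. $m_-(X,M)$ is the least $m\ge M$ for which some imitation of order $m$, positive or not, has full interaction at no string of positive probability.

ii. $m_+(X,M)$ is the least $m_0\ge M$ such that, for every $m\ge m_0$, every map from $A^m$ to the partitions of $\{1,\dots,k\}$ is the structure of interaction of a positive imitation of order $m$.

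Clearly $m_-\le m_+$. If the true order is known to be below $m_-$, the strings of length $M+1$ certify a full interaction. From $m_+$ on, they exclude no structure at all.

**Example 2.3.** Take $k=3$ and code the two symbols of $B$ as $\pm1$. Let $X$ be i.i.d. with law $p(a)=(1+\theta^3a_1a_2a_3)/8$, where $0<\theta<1$. This is a noisy form of Example 3.5 of [5], and it has full interaction. Given the past, let the coordinates of $Y_t$ be independent with means $\theta b_1$, $\theta b_2$ and $\theta b_1b_2$, where $b=Y_{t-M-1}$. If $b$ has law $p$, so does $Y_t$. Thus $Y$ interleaves $M+1$ independent chains with stationary law $p$, and is an imitation with no interaction. Hence $m_-(X,M)=M+1$.

A function $\rho:A^n\to\mathbb R$ is a *circulation* if $\sum_b\rho(bv)=\sum_a\rho(va)$ for all $v\in A^{n-1}$. Its marginal on a given number of consecutive positions does not depend on where they start, and we denote that marginal also by $\rho$. For $n=M+1$ these are the circulations of the de Bruijn graph, which has vertex set $A^M$ and an edge $z$ from $z_1^M$ to $z_2^{M+1}$ for each $z\in A^{M+1}$.

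A positive circulation $\nu$ on $A^{M+1}$ has the *Markov extension*

$$\bar\nu(x_1^m)=\prod_{i=1}^{m-M}\nu(x_i^{i+M})\Big/\prod_{i=2}^{m-M}\nu(x_i^{i+M-1}),\qquad m>M. \tag{2.1}$$

This is a positive circulation on $A^m$ with marginal $\nu$. If $\nu$ has mass one, (2.1) defines a positive chain of order $M$. A cyclic string is read periodically, and counting the strings of length $n$ that start at each of its positions also gives a circulation.

## 3. Thresholds

We first give sufficient conditions for imitations to exist, and one obstruction. We then apply them to three classes of chains, and end with the entropy of imitations.

### 3.1. Construction of Imitations and an Obstruction

The first lemma says that small transfers of mass can be made with any structure of interaction.

**Lemma 3.1.** *There is $c\in(0,1)$, depending only on $B$ and $k$, with the following property. Let $f,g:A\to(0,\infty)$ have the same sum, with $\|f-g\|_\infty\le c\min f$. For any partitions $(\mathcal D_b)_{b\in A}$ there is a positive stochastic matrix $R$ such that $fR=g$ and $\mathcal D(R(b,\cdot))=\mathcal D_b$ for all $b$. When all the rows are to be product laws, $R$ can be chosen continuous in $(f,g)$.*

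*Proof.* Normalize so that $\min f=1$. Let $E$ be the set of ordered pairs of symbols that differ in exactly one coordinate. For small $\tau>0$, let $\mathcal C$ be the cube $[\tau/2,3\tau/2]^E$, with centre $t_0$. For $t\in\mathcal C$, let $R_t(b,\cdot)$ be the following positive product law. If $(b,a)\in E$ and $a_i\ne b_i$, coordinate $i$ takes the value $a_i$ with probability $t(b,a)/f(b)$. With the remaining probability it takes the value $b_i$. Expanding the products gives

$$fR_t=f+\partial t+r(t),\qquad \partial t(a)=\sum_b t(b,a)-\sum_b t(a,b).$$

The vector $r(t)$ has sum zero. It is a polynomial in $t$ with terms of degree $d\ge2$, whose coefficients are bounded because $f(b)^{1-d}\le1$. So on $\mathcal C$ it has norm $O(\tau^2)$ and Lipschitz constant $O(\tau)$, uniformly in $f$.

The graph $(A,E)$ is connected, so $\partial$ has a linear right inverse $S$ on the vectors of sum zero. Put

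$$\Phi(t)=t_0+S(g-f-r(t)).$$

Choose $\tau$ and then $c$ small enough that $\Phi$ has Lipschitz constant at most $1/2$ and maps $\mathcal C$ into $[3\tau/4,5\tau/4]^E$. Its fixed point is continuous in $(f,g)$. Since $\partial t_0=0$, the fixed point satisfies $fR_t=g$. This settles the product case.

For general partitions, let

$$R_{t,\theta}(b,a)\ \propto\ R_t(b,a)\exp\Big(\theta\sum_{C\in\mathcal D_b}1_{\{a_i=0\ \forall i\in C\}}\Big).$$

This row factorizes along $\mathcal D_b$. If $i\neq j$ lie in the same block, its log odds ratio in coordinates $i,j$, between the values $0$ and $1$ and with all other coordinates at $0$, equals $\theta$. That ratio would vanish if a factorization separated $i$ from $j$. So the structure of the row is exactly $\mathcal D_b$ when $\theta\ne0$.

Now replace $r(t)$ in $\Phi$ by $fR_{t,\theta}-f-\partial t$, which tends to $r(t)$ uniformly as $\theta\to0$. For small $\theta>0$ the new map still sends $\mathcal C$ into itself. Brouwer's theorem gives $t$ with $fR_{t,\theta}=g$. □

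From now on $c$ is this constant.

**Lemma 3.2.** *Let $m>M$ and let $\rho$ be a positive circulation on $A^m$ whose marginal on $A^{M+1}$ is $\mu$. Suppose that for each $v\in A^{m-1}$ there is a permutation $\varphi_v$ of $A$ with*

$$\max_b|\rho(bv)-\rho(v\varphi_v(b))|\le c\min_b\rho(bv). \tag{3.1}$$

*Then every map from $A^m$ to partitions is the structure of interaction of a positive imitation of order $m$.*

*Proof.* For each $v$, apply Lemma 3.1 to $f(\varphi_v(b))=\rho(bv)$ and $g(a)=\rho(va)$. Give row $\varphi_v(b)$ the partition prescribed for $bv$, and call the resulting matrix $R_v$. Set $Q(a|bv)=R_v(\varphi_v(b),a)$. Then $\sum_b\rho(bv)Q(a|bv)=\rho(va)$, so $\rho$ is the stationary law of the positive chain $Q$. □

**Lemma 3.3.** *Let $m_0>M$. Consider a finite family of cyclic strings in which no string of length $m_0$ starts at two different positions. Let $N_i$ count the strings of length $M+1$ in the $i$-th member. Suppose that*

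$$\lambda\mu=\sum_iw_iN_i+\nu\quad\text{on }A^{M+1},$$

*where $\lambda,w_i>0$ and $\nu$ is a positive circulation with $\max\nu\le(1+c/3)\min\nu$. Then $m_+(X,M)\le m_0$.*

*Proof.* Let $m\ge m_0$, and let $N_i^{(m)}$ count strings of length $m$. Define $\rho$ by $\lambda\rho=\sum_iw_iN_i^{(m)}+\bar\nu$. It is a positive circulation with marginal $\mu$.

Fix $v\in A^{m-1}$. Different occurrences of $v$ in the family have different preceding symbols and different following symbols. So the map from the preceding to the following symbol extends to a permutation $\varphi_v$ of $A$. The cyclic strings then contribute equally to $\rho(bv)$ and to $\rho(v\varphi_v(b))$.

By (2.1), all the numbers $q\bar\nu(bv)/\bar\nu(v)$ and $q\bar\nu(va)/\bar\nu(v)$ lie between $(1+c/3)^{-1}$ and $1+c/3$. Since $(1+c/3)^2-1\le c$, condition (3.1) holds. □

The obstruction is a past that can be reconstructed from its last $M$ symbols.

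**Lemma 3.4.** *Let $y\in A^m$ with $m\ge M$, let $s=y_{m-M+1}^m$, and put*

$$\Delta(y)=\sum_{i=1}^{m-M}\ \sum_{b\ne y_i}\mu(b\,y_{i+1}^{i+M}).$$

*If $\Delta(y)/\mu(s)<\operatorname{dist}(P(\cdot|s))$, then $m_-(X,M)>m$.*

*Proof.* Let $Y$ be an imitation of order $m$, with transition laws $Q$. Suppose that $Y_1^m$ ends in $s$ but differs from $y$, and let $i\le m-M$ be the last position at which they differ. Then $Y_i^{i+M}=b\,y_{i+1}^{i+M}$ with $b\ne y_i$. These strings have length $M+1$, so the event has probability at most $\Delta(y)$.

It follows that $P(\cdot|s)$ is a mixture in which $Q(\cdot|y)$ has weight at least $1-\Delta(y)/\mu(s)>0$. Thus $y$ has positive probability, and $Q(\cdot|y)$ is within $\Delta(y)/\mu(s)$ of $P(\cdot|s)$ in total variation. By hypothesis, $Q(\cdot|y)$ has full interaction. □

### 3.2. Arbitrary Positive Chains

**Theorem 3.5.** *For every $M\ge1$, the maxima over positive chains of order $M$ satisfy*

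$$\max_X m_-(X,M)=\max_X m_+(X,M)=q^M+M-1.$$

*Proof.* For the upper bound, take $\nu$ to be a constant smaller than $\min_{z\in A^{M+1}}\mu(z)$. The nonnegative circulation $\mu-\nu$ is a positive combination of distinct simple cycles of the de Bruijn graph [7, Theorem 6].

A string of length $q^M+M-1$ read along one of these cycles is a walk with $q^M-1$ edges. If the cycle is shorter than $q^M$, the walk goes all the way round it. Otherwise the walk lists its vertices in order. In both cases the string determines the cycle, and its first vertex determines the position. Lemma 3.3 gives $m_+\le q^M+M-1$.

For the lower bound, take a Hamiltonian cycle $H$ of the de Bruijn graph, which exists by [1]. It contains a segment

$$b\,\mathbf 0^{M-1}\to\mathbf 0^M\to\mathbf 0^{M-1}a,\qquad a,b\ne\mathbf 0.$$

After permuting the nonzero symbols we may assume $a=\mathbf 1$. Let $H'$ be the cycle that skips $\mathbf 0^M$ by using the edge $b\,\mathbf 0^{M-1}\mathbf 1$. Let $X$ be the positive chain whose law on $A^{M+1}$ is proportional to $1_H+1_{H'}+\varepsilon$.

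The two cycles share the path from $\mathbf 0^{M-1}\mathbf 1$ to $s=b\,\mathbf 0^{M-1}$. This path has $q^M-1$ vertices, so it spells a string $y$ of length $q^M+M-2$. The edges counted in $\Delta(y)$ belong to neither cycle. Hence $\Delta(y)/\mu(s)\to0$ as $\varepsilon\to0$. Meanwhile $P(\cdot|s)$ tends to $(\delta_{\mathbf 0}+\delta_{\mathbf 1})/2$, which has full interaction. For small $\varepsilon$, Lemma 3.4 gives $m_->q^M+M-2$. □

### 3.3. Transition Probabilities in a Fixed Interval

The extremal chain above is nearly deterministic. We now fix $\alpha$ and $\beta$ with

$$0<\alpha<1/q<\beta<1,\qquad \beta+(q-1)\alpha\le1\le\alpha+(q-1)\beta. \tag{3.2}$$

The last two inequalities say that each of $\alpha$ and $\beta$ is an entry of some law on $A$ with all entries in $[\alpha,\beta]$.

**Theorem 3.6.** *Assume (3.2) and put $\kappa=\ln\alpha/\ln\beta$. There is a constant $C$, depending on $B,k,\alpha,\beta$, such that for all large $M$:*

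*(i) every chain of order $M$ with transition probabilities in $[\alpha,\beta]$ has $m_+(X,M)\le\kappa M+C\ln M$;*

*(ii) some such chain, whose partition $\mathcal L$ has at most $2q+1$ parts, has $m_-(X,M)\ge\kappa M-C\ln M$.*

*Proof.* (i) Put

$$m=\Big\lceil\kappa M+\frac{6\ln M}{\ln(1/\beta)}\Big\rceil,\qquad \ell=m-M,\qquad \lambda=M^3\alpha^{-M-1}.$$

Then $\beta^m\le\alpha^MM^{-6}$. Since $\kappa>1$, the number $\ell$ is of exact order $M$. Every $z\in A^{M+1}$ satisfies $\alpha^{M+1}\le\mu(z)\le\beta^{M+1}$, and so $\lambda\mu(z)\ge M^3$.

Fix $K>1$ with $(K+1)/(K-1)\le1+c/3$. Any real circulation can be rounded to an integer circulation, each value going to its floor or its ceiling [14, Chapter 11]. Let $N$ be such a rounding of $\lambda\mu-K$. Then $\nu=\lambda\mu-N$ is a circulation with values in $[K-1,K+1]$, and

$$\big(1-(K+1)M^{-3}\big)\lambda\mu\le N\le\lambda\mu.$$

For large $M$, the circulation $N$ therefore satisfies the three bounds assumed in Proposition 6.1, with

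$$d=M^3/2,\qquad T=\lambda\beta^{M+1},\qquad \beta_1=\frac{\beta}{1-(K+1)M^{-3}}.$$

Moreover, $T\beta_1^{\ell-1}\le2\lambda\beta^m\le2M^{-3}/\alpha$. So the left side of (6.1) is $O(M^{-2})$, and (6.1) holds for large $M$.

The proposition gives cyclic strings with total counts $N$ and no repeated string of length $m$. Lemma 3.3, with all $w_i=1$, gives $m_+\le m$.

(ii) Let $r=\lceil\log_q(\kappa M)\rceil$ and $m=\lfloor\kappa M-C\ln M\rfloor$. For large $M$ we have $r<M<m\le q^r$. Take $y\in A^m$ from a de Bruijn sequence of span $r$, so that its substrings of length $r$ are distinct. Fix a law $p_*$ with full interaction and entries in $[\alpha,\beta]$. For instance, slightly increase the weight of $\mathbf 0$ in the uniform law and renormalize.

Suppose that $u\in A^M$ ends in $y_{t-r+1}^t$ for some $r\le t<m$. This $t$ is unique. Set

$$P(y_{t+1}|u)=\begin{cases}\beta&\text{if $u$ and $y_1^t$ agree in their last $\min(t,M)$ symbols,}\\ \alpha&\text{otherwise,}\end{cases}$$

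and spread the remaining mass evenly over the other symbols. For every other $u$, set $P(\cdot|u)=p_*$. By (3.2) all these probabilities lie in $[\alpha,\beta]$, and there are at most $2q+1$ different laws. The string $s=y_{m-M+1}^m$ has $P(\cdot|s)=p_*$.

When $y$ is produced, each symbol after the first $r$ has conditional probability $\beta$. Hence $\mu(s)\ge\mu(y)\ge\alpha^r\beta^m$.

Now consider $b\,y_{i+1}^{i+M}$, with $1\le i\le m-M$ and $b\ne y_i$. For $i+r\le t\le i+M-1$, the symbol $y_{t+1}$ follows a past that ends in $y_{t-r+1}^t$ and has the wrong symbol $b$ among its last $\min(t,M)$ symbols. Each of these $M-r$ symbols therefore has conditional probability $\alpha$. It follows that

$$\frac{\Delta(y)}{\mu(s)}\le qm\,\alpha^{M-2r}\beta^{-m}\le qm\,\alpha^{-2r}\beta^{C\ln M}.$$

The factor $qm\,\alpha^{-2r}$ grows at most like a fixed power of $M$. For large $C$ the bound tends to zero, and Lemma 3.4 gives $m_->m$. □

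### 3.4. A Fixed Chain and a Growing Window

In Theorem 3.6 the chain may change with $M$. If it does not, a bounded amount of extra memory suffices.

**Theorem 3.7.** *Let $X$ be a positive chain of order $M_0\ge1$. There is a constant $J$ such that $m_+(X,M)\le M+J$ for every $M\ge M_0$.*

*Proof.* Let $\alpha$ be the least transition probability of $X$, and let $\Pi$ be its transition matrix on $A^{M_0}$. Since $\Pi^{M_0}$ is positive, the numbers

$$\delta_j=\max_{s,s'\in A^{M_0}}\Big|\frac{\Pi^{j+M_0}(s',s)}{\mu(s)}-1\Big|$$

tend to zero exponentially fast. For $m=M+1+j$, define

$$\gamma(x_1^m)=\prod_{i=1}^mP(x_i|x_{i-M_0}^{i-1}),\qquad\text{indices modulo }m.$$

Then $\gamma(bv)=\gamma(vb)$, so $\gamma$ is a circulation. Its marginal is close to $\mu$, and we now correct it.

For a string, let $s$ and $s'$ denote its first and last $M_0$ symbols. Then

$$\frac{\gamma(x)}{\mu(x)}=\frac{\Pi^{M_0}(s',s)}{\mu(s)}\ge\alpha^{M_0}\quad(x\in A^m),\qquad \frac{\gamma(z)}{\mu(z)}=\frac{\Pi^{j+M_0}(s',s)}{\mu(s)}\quad(z\in A^{M+1}).$$

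So $\xi=\mu-\gamma$ is a circulation on $A^{M+1}$ with $|\xi|\le\delta_j\mu$. The same bound holds for its marginal on $A^M$.

Let $\tilde\xi$ be the derivative at $\varepsilon=0$ of the Markov extension of $\mu+\varepsilon\xi$ to $A^m$. Being a circulation and having a given marginal are linear conditions, so $\tilde\xi$ is a circulation with marginal $\xi$. By (2.1),

$$\tilde\xi(x)=\mu(x)\Big[\sum_{i=1}^{j+1}\frac{\xi(x_i^{i+M})}{\mu(x_i^{i+M})}-\sum_{i=2}^{j+1}\frac{\xi(x_i^{i+M-1})}{\mu(x_i^{i+M-1})}\Big].$$

Therefore $|\tilde\xi|\le\eta_j\gamma$, where $\eta_j=(2j+1)\delta_j\alpha^{-M_0}$ tends to zero and does not depend on $M$.

The circulation $\rho=\gamma+\tilde\xi$ has marginal exactly $\mu$, and is positive once $\eta_j<1$. Changing one symbol affects at most $M_0+1$ factors of $\gamma$. Hence

$$|\rho(bv)-\rho(vb)|\le2\eta_j\gamma(bv)\le\frac{2\eta_j\,\alpha^{-M_0-1}}{1-\eta_j}\min_{b'}\rho(b'v).$$

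For all $j$ beyond a value independent of $M$, this is (3.1) with $\varphi_v$ the identity. Lemma 3.2 completes the proof. □

If $X$ has full interaction at some string, then $m_-(X,M)\ge M+1$, so only the value of $J$ could be improved.

### 3.5. The Entropy of Imitations without Interaction

A chain without interaction can imitate $X$ only by making part of each symbol predictable from the omitted past. To measure that part, let $H$ denote Shannon entropy and put

$$G(p)=\sup\Big\{\sum_u\lambda_uH(Q_u):\ p=\sum_u\lambda_uQ_u\Big\},$$

the supremum being over finite mixtures of product laws $Q_u$. The difference $W(p)=H(p)-G(p)$ is Wyner's common information [15], [10]. We write $h$ for the entropy rate.

**Theorem 3.8.** *Let $X$ be a positive chain of order $M$. The supremum of $h(Y)$ over the imitations $Y$ with no interaction, of all finite orders, is*

$$h(X)-\sum_{s\in A^M}\mu(s)\,W(P(\cdot|s)).$$

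*The supremum is unchanged if $Y$ is required to be positive.*

*Proof.* Write $P_s=P(\cdot|s)$. The stated value equals $\sum_s\mu(s)G(P_s)$. Given its last $M$ symbols $s$, an imitation with no interaction represents $P_s$ as a finite mixture of its product transition laws. This proves the upper bound. For the lower bound, fix $\varepsilon\in(0,1)$.

*Step 1: adjustable mixtures.* For each $s$, choose a mixture of product laws $P_s=\sum_{u\in U_s}\lambda_{s,u}Q^0_{s,u}$ whose average entropy is at least $G(P_s)-\varepsilon$. On the set of labels $U_s\sqcup A$, define a probability vector by

$$\tau_s(u)=(1-\varepsilon)\lambda_{s,u}\quad(u\in U_s),\qquad \tau_s(b)=\varepsilon P_s(b)\quad(b\in A).$$

Replace each $Q^0_{s,u}$ by a nearby positive product law $Q_{s,u}$. Let $\mathcal K$ be the compact convex set of families $\tau'=(\tau'_s)$ of probability vectors within $\eta$ of $\tau$ in the maximum norm. Take the replacements close enough and $\eta$ small enough. Then, for every $\tau'\in\mathcal K$ and every $s$,

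$$\sum_{u\in U_s}\tau'_s(u)H(Q_{s,u})\ge(1-\varepsilon)(G(P_s)-\varepsilon)-\varepsilon, \tag{3.3}$$

and Lemma 3.1 applies to $f=\tau'_s|_A$ and $g=P_s-\sum_{u\in U_s}\tau'_s(u)Q_{s,u}$. Indeed, these have the same sum and both are close to $\varepsilon P_s$. The lemma gives positive product laws $Q_{s,b}$, $b\in A$, continuous in $\tau'$, such that

$$\sum_{u\in U_s\sqcup A}\tau'_s(u)Q_{s,u}=P_s. \tag{3.4}$$

By compactness, the entries of all these laws are at least some $\delta>0$, uniformly on $\mathcal K$.

*Step 2: reading a label from the past.* For each $s$, choose a periodic sequence of labels $\omega_s$, with a common period $T$, whose frequencies $\tau_s^\circ$ are within $\eta/2$ of $\tau_s$. Fix $r\ge M$, and call a time a *reset* if the preceding $r$ symbols all equal $\mathbf 0$.

At a time when the last $M$ symbols are $s$, the *ideal label* is the $n$-th term of $\omega_s$. Here $n$ counts the visits to $s$ from the latest reset up to the present time, inclusive. The *label* is the ideal label if the last $m$ symbols contain $\mathbf 0^r$, and a fixed element of $U_s$ otherwise. The label is thus a function of the last $m$ symbols.

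Let $Y$ be any chain of order $m$ with transition probabilities at least $\delta$. Between consecutive resets, the number of visits to $s$ with ideal label $u$ differs by at most $T$ from $\tau_s^\circ(u)$ times the number of visits to $s$. Resets have frequency at most $(1-\delta)^r$. The label differs from the ideal label with probability at most $(1-\delta^r)^{\lfloor m/r\rfloor}$, and $s$ has probability at least $\delta^M$. By the ergodic theorem,

$$|\mathrm{Prob}(\text{label}=u\mid s)-\tau_s^\circ(u)|\le\delta^{-M}\big[T(1-\delta)^r+(1-\delta^r)^{\lfloor m/r\rfloor}\big].$$

Choose $r$ and then $m$ so that this is at most $\eta/2$.

*Step 3: exact matching.* For $\tau'\in\mathcal K$, let $Y^{\tau'}$ be the positive chain of order $m$ that uses the law $Q_{s,u}$ when its last $M$ symbols are $s$ and its label is $u$. Send $\tau'$ to the conditional laws of the label given $s$ under $Y^{\tau'}$. This map is continuous, and by Step 2 it sends $\mathcal K$ into itself. So it has a fixed point.

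At the fixed point, (3.4) says that the law of the next symbol given $s$ is $P_s$. The law of $M$ consecutive symbols is then invariant for $P$, and so equals $\mu$. Thus $Y^{\tau'}$ is a positive imitation with no interaction. By (3.3), its entropy rate is at least $\sum_s\mu(s)G(P_s)-O(\varepsilon)$. Let $\varepsilon\to0$. □

## 4. Application

Consider the two-step estimator of [5] in the following form. First maximize the Bayesian Information Criterion over the partitions of $A^M$. Then maximize it over the structures of interaction on the selected parts.

**Corollary 4.1.** *Apply this estimator, with order $M$, to a sample of size $n$ from a positive imitation $Y$ of $(X,M)$. Eventually almost surely, it returns the partition and the structure of interaction of $X$, whatever the structure of $Y$.*

*Proof.* The law of the iterated logarithm for the finite positive chain $Y$ shows that the frequencies of the strings of length $M+1$ are $\mu+O(\sqrt{\ln\ln n/n})$ almost surely. So the log-likelihood of $P$ is within $O(\ln\ln n)$ of the maximum over all chains of order $M$. Every candidate model containing $P$ does at least as well as $P$. The models are closed, so every other candidate loses an amount linear in $n$.

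At each step, the model of $X$ has strictly fewer parameters than any other candidate containing $P$. Each parameter costs $\frac12\ln n$, so that model is eventually selected. □

Table 1 lists the orders from which the limit of the estimator excludes no structure for the true process.

**Table 1.** Order from which every structure of interaction is possible.

| Positive chains considered | Order | Sharpness |
|---|---|---|
| All chains of order $M$ | $q^M+M-1$ | Exact in the worst case |
| Transition probabilities in $[\alpha,\beta]$, under (3.2) | $M\frac{\ln\alpha}{\ln\beta}+O(\ln M)$ | Worst case, up to $O(\ln M)$ |
| One fixed chain, $M$ growing | $M+O(1)$ | Up to the constant, if it has a full interaction |

The financial example of [5] has four binary series and $M=2$, so $q=16$. Suppose that the law of three consecutive days is positive and known without error. By Theorem 3.5, it is also the law of a positive chain of order $257$, about one trading year, in which the four series are conditionally independent every day. For some laws of three days, no smaller order will do. This is a worst-case statement, and we have not computed the thresholds for those data.

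## 5. Conclusion

A structure of interaction estimated at order $M$ says something about the true structure only together with further information, such as a bound on the memory. Theorems 3.5 and 3.6 give the worst-case order at which such a bound stops helping. In both classes, the loss of the last certified full interaction and the appearance of all structures occur at the same worst-case order, exactly in the first class and up to $O(\ln M)$ in the second. Theorem 3.7 shows that for a fixed positive source a bounded number of omitted steps is enough. Theorem 3.8 offers an alternative to a bound on the memory: an entropy rate above the stated value rules out every imitation with no interaction.

The imitations match only the strings of length $M+1$, and longer strings can distinguish them from $X$. They may have many parts and very small transition probabilities, and in Theorem 3.6 they need not obey the bounds $[\alpha,\beta]$. Theorem 3.8 gives no bound on the order needed to approach its supremum. We leave open that order, and the values of $m_\pm$ for a general individual chain.

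## 6. Appendix

We use the local lemma for permutations ([11]; see [9, Theorem 1.1] for this form). Take finitely many independent uniform random bijections, and a finite family of events, each prescribing some of their values. Write $F\sim F'$ if, for one of the bijections, the two events involve a common point of the domain or of the range. In particular $F\sim F$. Suppose there are numbers $x(F)\ge0$ with

$$x(F)\ge\mathrm{Prob}(F)\prod_{F'\sim F}(1+x(F'))$$

for every $F$. Then with positive probability none of the events occurs. Taking $x(F)=2\,\mathrm{Prob}(F)$, it suffices that $\sum_{F'\sim F}\mathrm{Prob}(F')\le1/4$ for every $F$.

**Proposition 6.1.** *Let $N$ be a positive integer circulation on $A^{M+1}$. Suppose that $N(s)\ge d$, $N(sa)\le T$ and $N(sa)\le\beta_1N(s)$ for all $s\in A^M$ and $a\in A$, where $\beta_1<1$. Let $\ell\ge2$ be an integer with*

$$\frac{4\ell}{d}+2\ell\,T\beta_1^{\ell-1}+4\ell^2\beta_1^{\ell/2}\le\frac1{8\ell}. \tag{6.1}$$

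*Then there is a finite family of cyclic strings in which each $z\in A^{M+1}$ starts at exactly $N(z)$ positions, and no string of length $M+\ell$ starts at two different positions.*

*Proof.* Replace each edge $z$ of the de Bruijn graph by $N(z)$ parallel edges of *type* $z$. At each vertex choose, independently and uniformly, a bijection from the incoming to the outgoing edges. Together these form a permutation $\sigma$ of the edges. The cycles of $\sigma$ spell cyclic strings with total counts $N$. Positions correspond to edges, and the string of length $M+\ell$ at position $e$ is spelled by $e,\sigma e,\dots,\sigma^{\ell-1}e$.

A *trail* is a walk $e_1,\dots,e_t$ with distinct edges, and $\sigma$ *follows* it if $\sigma e_i=e_{i+1}$ for $i<t$. Consider the following bad events.

(a) A given closed trail with at most $2\ell$ edges is a cycle of $\sigma$.

(b) $\sigma$ follows two given edge-disjoint trails, each with $\ell$ edges, that spell the same string.

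(c) $\sigma$ follows a given trail with $\ell+p$ edges, $1\le p<\ell$, whose sequence of types has period $p$.

Suppose that no event (a) occurs and that two different positions carry the same string of length $M+\ell$. Their trails are either disjoint, which gives (b), or overlap after a shift $p<\ell$, which gives (c). So it suffices to avoid all the bad events.

Each event involves at most $2\ell$ edges and prescribes at most $2\ell$ values of $\sigma$. By (6.1) we have $d\ge8\ell^2$, and so $(1-2\ell/d)^{-2\ell}\le2$. The probability of an event is therefore at most twice the product of the factors $1/N(v)$, with one factor for each value prescribed at a vertex $v$.

Give a walk $e_1,\dots,e_t$ the *weight* $\prod_{i<t}1/N(\operatorname{head}e_i)$. Each vertex $v$ has in-degree and out-degree $N(v)$. So the walks of a given length with a given edge in a given position have total weight one. We now fix an edge $e$ and bound the total probability of the events that involve it.

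*Events (a).* Start the trail at $e$. For each length the total weight is at most one, and closing the trail adds a factor at most $1/d$. The contribution is at most $4\ell/d$.

*Events (b).* There are $\ell$ possible positions for $e$ in its trail, each with total weight at most one. That trail fixes the types $z_1,\dots,z_\ell$ of the other trail. The walks with these types have total weight

$$N(z_1)\prod_{i=2}^{\ell}\frac{N(z_i)}{N(\operatorname{tail}z_i)}\le T\beta_1^{\ell-1}.$$

The contribution is at most $2\ell T\beta_1^{\ell-1}$.

*Events (c).* Fix $p$ and the position $i$ of $e$; there are at most $2\ell^2$ choices. Put $g=0$ if $i\le p$, and $g=\min(i-1,\ell)$ otherwise. Then either $g=0$ or $g\ge p$, and the segment $e_{g+1},\dots,e_{g+p}$ contains $e$. The possible segments have total weight at most one, and each determines all the types by periodicity.

Summing over each of the $\ell-g$ later edges gives a factor $N(z)/N(\operatorname{tail}z)\le\beta_1$. Summing over each of the $g$ earlier edges gives a factor $N(z)/N(\operatorname{head}z)\le1$. Any $p$ consecutive types form a closed walk. Over a full period, heads can therefore be replaced by tails, and the product of these factors is at most $\beta_1^p$.

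Since $p\lfloor g/p\rfloor\ge g/2$, the total weight is at most $\beta_1^{\ell-g/2}\le\beta_1^{\ell/2}$. The contribution is at most $4\ell^2\beta_1^{\ell/2}$.

By (6.1), the events involving any one edge have total probability at most $1/(8\ell)$. If $F\sim F'$, the two events share an edge. Hence $\sum_{F'\sim F}\mathrm{Prob}(F')\le2\ell/(8\ell)=1/4$, and the local lemma applies. □
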